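\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Exactly Efficient Energy Sharing Among Strategic Users: One Extra Number Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy sharing with one scalar bid per user is known to match centralized dispatch in disutility and flexibility, provided that users ignore their influence on prices. This paper removes that proviso. We keep the bids and the clearing of quantities, and ask a single user for one additional number. For any $N\ge2$ strategic users and any convex network constraint, every Nash equilibrium is then socially optimal and budget balanced, and an equilibrium exists for exactly the same renewable outputs as under price taking. Network limits hold and the operator runs no deficit at every message profile. The $N+1$ numbers cannot be reduced: with $N$ numbers, no locally Lipschitz mechanism reproduces the price-taking outcome, and none with bounded equilibrium messages combines efficiency, voluntary participation and no deficit. For $T$ coupled periods on a DC network, the least dimension of a posted-price mechanism is shown to be $NT+\lceil T/(N-1)\rceil$, whatever the number of lines.
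\end{abstract}

\section*{Nomenclature}
\subsection{Indices, Sets, and Functions}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$W_c^D,W_s^D$}]
\item[$j,k$] Users, numbered $1,\dots,N$.
\item[$g_k$] Disutility of user $k$ in terms of its purchase.
\item[$\Q$] Balanced trades that the network can carry.
\item[$\Q_k$] Range of $q_k$ over $\Q$.
\item[$P$] Euclidean projection onto $\Q$.
\item[$\Nc(q)$] Normal cone of $\Q$ at $q$.
\item[$W_c^D,W_s^D$] Dispatchable region and absorbable region.
\end{IEEEdescription}
\subsection{Parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$W_c^D,W_s^D$}]
\item[$N,T$] Numbers of users and of periods.
\item[$a$] Market sensitivity, $a>0$.
\item[$\theta_k$] Share of user $k$ in the congestion rent.
\end{IEEEdescription}
\subsection{Decision Variables}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$W_c^D,W_s^D$}]
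\item[$b_k,s$] Bid of user $k$, and price quote of user $N$.
\item[$q_k,\lambda_k,t_k$] Purchase, price and payment of user $k$.
\end{IEEEdescription}

\section{Introduction}
\IEEEPARstart{A}{ microgrid} operator knows its network, while the costs and limits of flexible loads are known to their owners. An energy sharing market must combine the two kinds of information through short messages. Chen, Wei, Wang, Zhou and Catal\~ao \cite{source} showed that one scalar bid per user is enough: their equilibrium is socially optimal, and their market absorbs the same renewable outputs as centralized dispatch. The theorem treats each user's price as unaffected by that user's bid. This is doubtful in a small community, and also in a large one that congestion splits into small price zones. Work on users who anticipate their price impact falls into two groups.

The first group keeps the messages short and weakens the guarantee. Without network limits, scalar bidding has an efficiency loss of order $1/N$ \cite{approach}. With them, price regulation gives a unique equilibrium that approaches the optimum as the market grows \cite{buysell,power}. Under ordinary locational marginal prices (LMPs) an equilibrium may fail to exist \cite{tang}. Vickrey--Clarke--Groves payments with low-dimensional bids \cite{yang,johari,tang} yield an efficient equilibrium, but inefficient ones may coexist with it, and the budget need not balance.

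The second group makes all equilibria efficient by lengthening the messages. In the pool market of \cite{rasouli}, each producer proposes a quantity and a price. For linear coupling constraints, each user in \cite{sinha} sends a demand and one price for every constraint in which it appears. The energy community mechanism of \cite{wei} also asks every user to price every constraint. With $L$ line limits, such designs can use on the order of $NL$ numbers. For exchange economies without a network, the least message size was found by Reichelstein and Reiter \cite{rr}. To our knowledge, the additional communication that network constraints require has not been determined.

We show that they require none. The contributions are as follows.

1) \textbf{Mechanism Design}. We obtain the efficiency and flexibility conclusions of \cite{source} for fully strategic users, for every $N\ge2$ and every convex network constraint, with $N+1$ numbers in total (Propositions \ref{p:main} and \ref{p:flex}). The extra number acts as a checksum, from which any one user's price can be computed without that user's message.

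2) \textbf{Communication Characterization}. We prove that $N$ numbers do not suffice, even with payments unrelated to LMPs (Proposition \ref{p:lower}). For multiple coupled periods, which \cite{source} leaves to future work, we determine the exact dimension of posted-price mechanisms (Proposition \ref{p:multi}).

Section II presents the mechanism. Section III treats flexibility and message size, Section IV works out two examples, and Section V concludes. The longer proofs are in the Appendix.

\section{Energy Sharing Mechanism}

\subsection{Problem description}
We use the model of \cite{source}. User $k$ has fixed demand $d_k^f$, renewable output $w_k$ (zero for a consumer), and elastic demand $d_k\in\hat{\mathcal D}_k$ with disutility $f_k(d_k)$. It buys $q_k=d_k^f+d_k-w_k$. Let $g_k(q_k)=f_k(d_k)$ if $d_k\in\hat{\mathcal D}_k$, and $g_k(q_k)=+\infty$ otherwise. With $\tilde{\mathcal P}$ the network constraint, put $\Q=\{q\in\tilde{\mathcal P}:\sum_kq_k=0\}$. Centralized dispatch solves
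\begin{equation}\label{central}
\min_{q\in\Q}\ \sum\nolimits_k g_k(q_k).
\end{equation}
The operator knows $\Q$ but not the functions $g_k$. Our standing assumption is:

\noindent\textbf{A1}. $N\ge2$, each $f_k:\R\to\R$ is strictly convex, each $\hat{\mathcal D}_k$ is a nonempty closed interval, and $\Q$ is nonempty, closed and convex.

For $q\in\Q$ let $\Nc(q)=\{\lambda:\lambda^\top(y-q)\le0,\ \forall y\in\Q\}$. This convex cone contains $\pm\one$, and
\begin{equation}\label{proj}
q=P(z)\iff q\in\Q\ \text{ and }\ z-q\in\Nc(q).
\end{equation}

\begin{definition}(Price Equilibrium)
A pair $(q,\lambda)$ is a \emph{price equilibrium} if $q\in\Q$, $\lambda\in\Nc(q)$, and each $q_k$ minimizes $g_k(x)+\lambda_kx$ over all $x$. We then call $\lambda$ an \emph{LMP vector}.
\end{definition}

These are the primal-dual solutions of \eqref{central}. The operator in \cite{source} minimizes $|\lambda|^2$ subject to $b-a\lambda\in\Q$, which gives
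\begin{equation}\label{old}
q=P(b),\qquad \lambda=(b-q)/a,\qquad t_k=\lambda_kq_k.
\end{equation}
By \cite[Prop.~1]{source}, the price-taking equilibria of \eqref{old} are the price equilibria, with $b=q+a\lambda$. We ask for a stronger form of stability.

\begin{definition}(Nash Equilibrium)
Let a mechanism map messages $m=(m_1,\dots,m_N)$ to purchases $q(m)$ and payments $t(m)$. A profile $m$ is a \emph{Nash equilibrium} (NE) if each cost $g_k(q_k(m))+t_k(m)$ is finite and cannot be lowered by changing $m_k$ alone.
\end{definition}

A deviating user thus takes into account the operator's entire response, prices included.

\subsection{Mechanism design}
Every user submits a bid $b_k\in\R$. One arbitrarily chosen \emph{reference user}, numbered $N$, also submits a quote $s\in\R$ of its own price. Fix shares $\theta_1,\dots,\theta_{N-1}\ge0$ with sum one, and let $\theta_N=0$.

\emph{Clearing.} With $\bar b=\frac1{N-1}\sum_{j<N}b_j$, define
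\begin{subequations}\label{clear}
\begin{align}
q(b)&=P(b),\\
a\lambda_k(b)&=\bar b+\big(b_k-q_k(b)\big)-\big(b_N-q_N(b)\big),\\
R(b)&=\lambda(b)^\top q(b).
\end{align}
\end{subequations}
Quantities and price differences are those of \eqref{old}, and $R$ is the congestion rent. The common price level has been moved so that $\lambda_N(b)=\bar b/a$, which the reference user cannot influence.

\emph{Reconstruction.} For $k<N$, let $b^{(k)}$ be $b$ with its $k$-th entry replaced by
\begin{equation}\label{recon}
(N-1)as-\sum\nolimits_{j<N,\,j\ne k}b_j .
\end{equation}
The vector $b^{(k)}$ does not depend on $b_k$. It equals $b$ when the quote is correct, that is, when $s=\lambda_N(b)$.

\emph{Settlement.} Users pay
\begin{subequations}\label{pay}
\begin{align}
t_k={}&\lambda_k(b^{(k)})\,q_k(b)-\theta_kR(b^{(k)}),\qquad k<N,\\
t_N={}&\max\Big\{\lambda_N(b)q_N(b),\,-\sum\nolimits_{k<N}t_k\Big\}\nonumber\\
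&+a\big(s-\lambda_N(b)\big)^2 .
\end{align}
\end{subequations}
A user $k<N$ who changes its bid can change its quantity, but neither its price nor its refund. The operator never has to identify a deviator, because it erases and reconstructs each bid in turn. The reference user covers any shortfall, and can always avoid one by quoting correctly.

\subsection{Properties of the NE}
For $q\in\Q$ and $\lambda\in\Nc(q)$, consider the messages
\begin{equation}\label{inverse}
\begin{gathered}
b=q+a\lambda+c\one,\qquad s=\lambda_N,\\
c=a\lambda_N-\tfrac1{N-1}\sum\nolimits_{j<N}(q_j+a\lambda_j).
\end{gathered}
\end{equation}

\begin{proposition}\label{p:main}
Under A1, mechanism \eqref{clear}--\eqref{pay} is locally Lipschitz and has the following properties.
\begin{enumerate}
\item[(i)] At every message profile, $q\in\Q$ and $\sum_kt_k\ge0$.
\item[(ii)] For every price equilibrium $(q,\lambda)$ there is an NE with quantities $q$ and prices $\lambda$.
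\item[(iii)] At every NE, $q$ is the unique solution of \eqref{central}, $t_k=\lambda_kq_k-\theta_k\lambda^\top q$, and $\sum_kt_k=0$. Some LMP vector agrees with $\lambda$ at all $k$ for which $q_k$ is interior to $\Q_k$.
\item[(iv)] If $0\in\Q$, every NE is individually rational: $g_k(q_k)+t_k\le g_k(0)$ for all $k$.
\end{enumerate}
The NE in (ii) is given by \eqref{inverse}. If every optimal $q_k$ is interior to $\Q_k$, then \eqref{inverse} is a bijection from price equilibria to NE.
\end{proposition}

Appendix A gives the proof. In particular, the NE is unique in the interior case whenever the LMP vector is. If $0\in\Q$, the operator may instead keep the rent by taking $\theta=0$. The NE in (ii) then has precisely the payments of \cite{source}.

\textbf{Remark on relevant works:} Letting other agents set each agent's price goes back to Hurwicz \cite{hurwicz} and Walker \cite{walker}. That a few extra coordinates suffice for this in an exchange economy is due to \cite{rr}, and Segal \cite{segal} compares the communication needed with and without incentives for general choice rules. In an exchange economy all users face one price, whereas here there are up to $N$ prices, linked by whichever constraints bind. We handle this by using the bids, through \eqref{proj}, as global coordinates for all pairs $(q,\lambda)$ with $\lambda\in\Nc(q)$, and applying an ordinary parity check to these coordinates.

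\textbf{Remark on scope:} Equilibria are in pure strategies. Away from equilibrium the operator may have a surplus, and private limits, which it does not know, may be violated. The exception for prices in (iii) is the familiar boundary problem of feasible implementation \cite{hmp}. Indeed, if $q_k=\max\Q_k$, subtracting a positive multiple of $x$ from $g_k(x)$ preserves the NE in any mechanism with outcomes in $\Q$, although it can change the LMP. Efficiency is unaffected.

\subsection{Proximal best-response based algorithm}
The bidding process of \cite{source} is proved to converge when $1/a<\min_kf_k''$, a condition on private data. Algorithm 1 puts the damping term in the users' problems and needs no such condition. It is the Douglas--Rachford method \cite{lions}, and is included to show that an NE can be computed without disclosing the functions $g_k$. Our incentive claims concern the final messages, not the trial rounds.

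\begin{algorithm}[t]
\caption{Proximal Best-Response}
\KwIn{$a>0$ and any trial bids $z^0\in\R^N$}
\For{$i=0,1,\dots$}{
\emph{Operator}: set $q^i=P(z^i)$ and $\lambda^i=(z^i-q^i)/a$\;
\emph{User $k$}: find the minimizer $x_k^i$ of $g_k(x)+\lambda_k^ix+(x-q_k^i)^2/(2a)$, and send $z_k^{i+1}=x_k^i+a\lambda_k^i$\;
}
\KwOut{messages $(b^i,s^i)$ given by \eqref{inverse} at $(q^i,\lambda^i)$}
\end{algorithm}

\begin{proposition}\label{p:alg}
If an NE exists, then for all $a>0$ and $z^0$ the messages $(b^i,s^i)$ converge to an NE.
\end{proposition}

The standard argument is recalled in Appendix B.

\section{Flexibility and Communication under Energy Sharing}
We first show that strategic behavior costs no flexibility, and then that the messages cannot be shortened.

\subsection{Absorbable region with strategic users}
As in \cite{source}, let $W_c^D$ consist of the outputs $w$ for which \eqref{central} is feasible, and let the absorbable region of a market consist of those for which it has an equilibrium. Write $W_s^D$ for the absorbable region of \eqref{clear}--\eqref{pay}.

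We use the following \emph{sum rule} \cite[Thm.~23.8]{rock}: subdifferentials add for any sum of finite convex functions and indicator functions of polyhedra with a common point.

\begin{proposition}\label{p:flex}
$W_s^D$ equals the absorbable region of the price-taking market \eqref{old}. If $\tilde{\mathcal P}$ is a polyhedron and the sets $\hat{\mathcal D}_k$ are bounded, then $W_s^D=W_c^D$.
\end{proposition}
\begin{proof}
By Proposition \ref{p:main}(ii)--(iii), an NE exists if and only if a price equilibrium does, and then \eqref{central} is feasible. Under the additional hypotheses, a feasible problem \eqref{central} attains its minimum, and the sum rule supplies an LMP vector.
\end{proof}

The projection algorithm of \cite{source} therefore computes $W_s^D$ for DC networks. Some constraint qualification is needed for $W_s^D=W_c^D$, both here and in \cite{source}. For example, take $N=3$ and $\tilde{\mathcal P}=\{|q|^2\le6\}$, and confine user 1 to $q_1\in[2,3]$. Only $q=(2,-1,-1)$ is feasible, and $\lambda\in\Nc(q)$ forces $\lambda_2=\lambda_3$. No LMP vector exists if $g_2'(-1)\ne g_3'(-1)$.

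\subsection{Necessity of the extra number}
\begin{definition}(Dimension)\label{d:dim}
A \emph{mechanism of dimension} $n=\sum_kn_k$ has closed message sets $M_k\subseteq\mathbb Z\times\R^{n_k}$ and locally Lipschitz outcome functions $q,t$ on $\prod_kM_k$. The integer component of a message is called its \emph{label}.
\end{definition}

Labels are free of charge, so discrete choices are allowed. The Lipschitz requirement prevents packing several real numbers into one. The lower bound holds on every network that can carry all small trades, such as a DC network with positive line limits:

\noindent\textbf{A2}. For some $\eta>0$, $\Q$ contains all $q$ with $\sum_kq_k=0$ and $|q|_\infty\le\eta$.

Let $\sum_ky_k=0$ with $0<|y_k|<\eta$, and let $\mu\in\R$ and $0<\epsilon\le1$. The \emph{test market} $\mathcal E(y,\mu,\epsilon)$ has disutilities
\begin{equation}\label{test}
g_k(x)=-\mu x+\tfrac\epsilon2(x-y_k)^2,\qquad |x|\le\eta.
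\end{equation}
Its only price equilibrium is $(y,\mu\one)$. We identify $(y,\mu)$ with $(y_1,\dots,y_{N-1},\mu)\in\R^N$.

\begin{proposition}\label{p:lower}
Under A2, fix a mechanism of dimension at most $N$. For almost every $(y,\mu)$, both of the following statements are false.
\begin{enumerate}
\item[(a)] $\mathcal E(y,\mu,1)$ has an NE with $q=y$ and $t=\mu y$.
\item[(b)] Some bounded set of message profiles contains, for each $\epsilon\in(0,1]$, an NE of $\mathcal E(y,\mu,\epsilon)$ that is socially optimal, is individually rational, and has $\sum_kt_k\ge0$.
\end{enumerate}
For mechanism \eqref{clear}--\eqref{pay}, of dimension $N+1$, both are true for every $(y,\mu)$.
\end{proposition}

The proof is in Appendix C. By (a), no locally Lipschitz redesign of the clearing and pricing rules of \cite{source} recovers its outcome from strategic scalar bids. Part (b) allows arbitrary payments and asks for only one good equilibrium. Its boundedness condition is automatic for compact message sets.

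Part (a) is a nonsmooth version of the lower bound in \cite{rr}. The passage from (b) to competitive payments adapts an idea of Hurwicz \cite{hurwicz2}.

\subsection{Multiple periods}
Now let $q_k,\lambda_k\in\R^T$, and read $\lambda_kq_k$ as an inner product. We replace A1 by:

\noindent\textbf{A3}. $N\ge2$, $\Q\subseteq\{q\in\R^{NT}:\sum_kq_k=0\}$ is a nonempty polyhedron, and each $g_k$ is a finite strictly convex function plus the indicator of a nonempty polytope.

Both network and private constraints may couple the periods, as ramping limits and linear storage models do. We say that a mechanism \emph{posts prices} if there are locally Lipschitz functions $p_k(m_{-k})$ with the following property: for every price equilibrium $(q,\lambda)$ of every market on $\Q$, some NE $m$ has $q(m)=q$ and $p_k(m_{-k})=\lambda_k$ for all $k$. The mechanism of Section II posts prices.

\begin{proposition}\label{p:multi}
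Let $r=\lceil T/(N-1)\rceil$. Under A3 there is a mechanism of dimension $NT+r$, with finitely many labels, that posts prices, satisfies (i)--(iv) of Proposition \ref{p:main}, and has an NE whenever \eqref{central} is feasible. If A2 also holds, no mechanism of smaller dimension posts prices.
\end{proposition}

See Appendix D for the proof. When there are more users than periods, one extra number serves the whole horizon. A count of this form appears in \cite{rr} for economies without a network. The new point is that line limits never increase it.

Two qualifications apply. For $T>1$ the lower bound concerns posted-price mechanisms only. The construction also uses labels and a matching-pennies device, akin to the integer games of \cite{maskin}, so it settles the dimension but is less practical than \eqref{clear}--\eqref{pay}.

\section{Case Studies}
Both examples are solved in closed form.

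\subsection{Two users}
Let $g_1(x)=\frac\epsilon2(x-1)^2$ and $g_2(x)=\frac\epsilon2(x+1)^2$, with no limits. The optimum is $q=(1,-1)$. Under \eqref{old}, strategic users satisfy $g_k'(q_k)+\lambda+q_k/a=0$, so $\lambda=0$ and $q_1=a\epsilon/(1+a\epsilon)$. A fraction $(1+a\epsilon)^{-2}$ of the gain from sharing is lost. This is $25\%$ at $a\epsilon=1$ and tends to $100\%$ as $a\epsilon\to0$. Under \eqref{clear}--\eqref{pay}, the unique NE is $b=(0,-2)$, $s=0$, and nothing is lost.

\subsection{Two groups joined by a congested line}
Take the 200 prosumers of \cite[Sec.~IV-A]{source}, with $a=1$ and a $10$~kW line. The two groups of 100 have $f(d)=0.3d^2+0.42d$, $q=d-0.25$ and $f(d)=0.6d^2+0.72d$, $q=d-0.45$. At the optimum $d=0.35$ in both groups. The purchases are $0.1$ and $-0.1$, and the LMPs are $-0.63$ and $-1.14$.

The price-taking bids $-0.53$ and $-1.24$ are not an NE of \eqref{old}, since each user's cost has derivative $q_k/100\ne0$ in its own bid. Choose the reference user in the second group. Then \eqref{inverse} gives $c=-51.1/199$, and the unique NE of \eqref{clear}--\eqref{pay} has bids of about $-0.787$ and $-1.497$, with $s=-1.14$. It uses 201 numbers and refunds the entire rent of \$5.10.

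\section{Conclusion}
Energy sharing can match centralized dispatch in disutility and flexibility without price-taking users. One price quote, added to the $N$ scalar bids, makes every equilibrium efficient on every convex network, and this extra number cannot be dispensed with. It remains open whether the multi-period dimension can be attained without labels, and how many numbers are needed to balance the budget exactly away from equilibrium.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Proposition \ref{p:main}}
The projection $P$ is nonexpansive, so \eqref{clear}--\eqref{pay} are locally Lipschitz. Claim (i) holds by construction.

\emph{\textbf{Coordinates}}. By \eqref{clear}, $a\lambda(b)$ differs from $b-q(b)$ by a multiple of $\one$, so $\lambda(b)\in\Nc(q(b))$. The identity $\bar b=a\lambda_N(b)$ fixes that multiple, so $b$ is recovered from $(q(b),\lambda(b))$ by \eqref{inverse}. Conversely, let $q\in\Q$ and $\lambda\in\Nc(q)$, and define $b$ by \eqref{inverse}. Then $b-q\in\Nc(q)$ and $\bar b=a\lambda_N$, whence $q(b)=q$ and $\lambda(b)=\lambda$. Thus \eqref{inverse} is a bijection from such pairs to profiles with a correct quote.

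\emph{\textbf{Payments}}. If the quote is correct, then $b^{(k)}=b$ and $-\sum_{k<N}t_k=R-\sum_{k<N}\lambda_kq_k=\lambda_Nq_N$. Hence
\begin{equation}\label{eqpay}
t_k=\lambda_kq_k-\theta_kR\quad\text{for all }k.
\end{equation}
If it is incorrect, then $t_N>\lambda_Nq_N$. When $0\in\Q$, the definition of $\Nc(q)$ gives $R\ge0$, so \eqref{eqpay} holds for $\theta=0$ as well.

\emph{\textbf{Attainable quantities}}. Fix $b$, $k$ and $y\in\Q$. Let $e_k$ be the $k$-th unit vector and $q^\beta=P(b+\beta e_k)$. Expanding $|q^\beta-b-\beta e_k|^2\le|y-b-\beta e_k|^2$ gives
\[
2\beta\,(y_k-q_k^\beta)\le|y-b|^2 .
\]
So $\liminf_{\beta\to\infty}q_k^\beta\ge y_k\ge\limsup_{\beta\to-\infty}q_k^\beta$. Since $y$ is arbitrary and $q_k^\beta$ is continuous in $\beta$, user $k$ can obtain any interior point of the interval $\Q_k$ by changing its bid.

\emph{\textbf{Characterization}}. We claim that $(b,s)$ is an NE if and only if the quote is correct and, for all $k$, $g_k(q_k)<\infty$ and
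\begin{equation}\label{char}
g_k(q_k)+\lambda_kq_k\le g_k(x)+\lambda_kx,\qquad\forall x\in\Q_k .
\end{equation}
Suppose these conditions hold. A deviation by $k<N$ leaves $b^{(k)}$ unchanged, so it yields some $x\in\Q_k$ for the payment $\lambda_kx-\theta_kR$. A deviation by $N$ leaves $\lambda_N$ unchanged, so it yields some $x\in\Q_N$ for at least $\lambda_Nx$. Neither is profitable.

Conversely, the quote is correct at an NE, because correcting it lowers $t_N$ and leaves $q$ unchanged. If \eqref{char} fails at $x$, then by convexity it fails at $x'=(x+q_k)/2$, an interior point of $\Q_k$. User $k$ can obtain $x'$ by changing only its bid. If $k=N$, the quote remains correct. In either case the user pays $\lambda_kx'-\theta_kR$ and gains, a contradiction.

\emph{\textbf{Existence}}. A price equilibrium satisfies \eqref{char}, so the messages \eqref{inverse} form an NE. This proves (ii).

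\emph{\textbf{Efficiency}}. At an NE, for any $y\in\Q$, summing \eqref{char} gives
\[
\sum\nolimits_kg_k(q_k)\le\sum\nolimits_kg_k(y_k)+\lambda^\top(y-q)\le\sum\nolimits_kg_k(y_k).
\]
So $q$ solves \eqref{central}, uniquely by strict convexity. The payments \eqref{eqpay} sum to zero. If $0\in\Q$, then \eqref{char} at $x=0$ and $R\ge0$ give (iv).

\emph{\textbf{Prices}}. The midpoint argument extends \eqref{char} to the closure of $\Q_k$. By the sum rule there are $\nu_k$ with $-\lambda_k-\nu_k\in\partial g_k(q_k)$ and $\nu_k(x-q_k)\le0$ on $\Q_k$. Summing the latter inequalities shows that $\nu\in\Nc(q)$, so $\lambda+\nu$ is an LMP vector. Moreover $\nu_k=0$ when $q_k$ is interior to $\Q_k$. This completes (iii). Together with the bijection in the first step, it proves the last assertion. \hfill$\square$

\subsection{Proof of Proposition \ref{p:alg}}
Let $J$ be the proximal map of $a\sum_kg_k$. Then $x^i=J(2q^i-z^i)$, and $z^{i+1}=\frac12(z^i+Sz^i)$ with $S=(2J-I)\circ(2P-I)$. Both factors of $S$ are nonexpansive. A point $z$ is fixed exactly when $x=q$, that is, when the associated $(q,\lambda)$ is a price equilibrium. By Proposition \ref{p:main}(iii) a fixed point exists. For any fixed point $z^*$, the parallelogram law gives
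\[
|z^{i+1}-z^*|^2+|z^{i+1}-z^i|^2\le|z^i-z^*|^2 .
\]
Hence $(z^i)$ is bounded and its increments tend to zero, so it has a cluster point that is fixed. Taking this point as $z^*$ shows that the whole sequence converges to it. The claim follows from the continuity of $P$ and of \eqref{inverse}. \hfill$\square$

\subsection{Proof of Proposition \ref{p:lower}}
For mechanism \eqref{clear}--\eqref{pay}, the messages \eqref{inverse} at $(y,\mu\one)$ do not depend on $\epsilon$ and give $R=0$. So (a) and (b) follow from Proposition \ref{p:main}. Now let $n\le N$. After adding dummy coordinates we may assume $n=N$.

\emph{\textbf{Reduction}}. Say that $m$ \emph{supports} $(y,\mu)$ if $q(m)=y$, $t(m)=\mu y$, and each $m_k$ is a local minimizer on $M_k$, with $m_{-k}$ fixed, of
\begin{equation}\label{local}
t_k-\mu q_k+\tfrac12(q_k-y_k)^2 .
\end{equation}
Since $|y_k|<\eta$, an NE as in (a) supports $(y,\mu)$.

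Suppose (b) holds, with equilibria $m^\epsilon$. Along some sequence $\epsilon\to0$ they converge to a profile $m$, and $q(m)=y$. Individual rationality reads $t_k(m^\epsilon)\le\mu y_k+\epsilon y_k^2/2$, so $t_k(m)\le\mu y_k$. Since $\sum_kt_k(m)\ge0=\mu\sum_ky_k$, we get $t(m)=\mu y$.

Let $m'=(m_k',m_{-k})$ satisfy $|q_k(m')|<\eta$, as it does for $m_k'$ near $m_k$. For small $\epsilon$ in the sequence, the deviation $m_k'$ from $m^\epsilon$ has finite cost. Passing to the limit in the NE inequality gives $t_k(m')-\mu q_k(m')\ge0$. So $m$ supports $(y,\mu)$ in this case too. It remains to show that the supported pairs form a null set.

\emph{\textbf{Null set}}. It suffices to treat each of the countably many pieces obtained by fixing all labels and an integer bound on the real coordinates. A piece is a product of compact sets $C_k\subset\R^{n_k}$ on which $q$ and $t$ are Lipschitz. Extend them to Lipschitz functions on $\R^N$. On the open set $O=\{q_1\ne0\}$ define the locally Lipschitz maps
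\[
\hat\mu=t_1/q_1,\quad h_k=t_k-\hat\mu q_k,\quad \Psi=(q_1,\dots,q_{N-1},\hat\mu).
\]
We use the following facts \cite[Chs.~1, 3]{eg}. Almost every point of a measurable set is a density point. A locally Lipschitz function is differentiable almost everywhere, and its gradient vanishes at almost every point of its zero set. A locally Lipschitz map from an open subset of $\R^N$ to $\R^N$ sends null sets to null sets, and by the area formula it sends the set where its Jacobian vanishes to a null set.

Outside a null set $Z$, every $m\in O\cap\prod_kC_k$ therefore has three properties: $q$ and $t$ are differentiable at $m$; $\nabla h_k(m)=0$ whenever $h_k(m)=0$; and $m_k$ is a density point of $C_k$ whenever $n_k\ge1$.

Let such an $m$ support $(y,\mu)$. Then $\Psi(m)=(y,\mu)$ and all $h_k(m)=0$, so
\[
\nabla t_k-\mu\nabla q_k=y_k\nabla\hat\mu\quad\text{at }m .
\]
The gradient of \eqref{local} in $m_k$ vanishes at $m$. Otherwise \eqref{local} would decrease on an open cone near $m_k$, and this cone meets $C_k$ arbitrarily close to the density point $m_k$. Thus $y_k\nabla_{m_k}\hat\mu=0$. As $y_k\neq0$ for every $k$, we obtain $\nabla\hat\mu(m)=0$, and the Jacobian of $\Psi$ vanishes at $m$.

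Every pair supported in this piece thus lies in $\Psi(Z)$ or in the image of the set where the Jacobian vanishes. Both sets are null. \hfill$\square$

\subsection{Proof of Proposition \ref{p:multi}}
\emph{\textbf{Coordinates}}. For each nonempty face $\Phi$ of $\Q$, including $\Q$ itself, write its affine hull as $y_\Phi+V_\Phi$ with $V_\Phi$ a linear space. If $q$ lies in the relative interior of $\Phi$ and $\lambda\in\Nc(q)$, then $\lambda\perp V_\Phi$. Hence $(q-y_\Phi,\lambda)$ belongs to the $NT$-dimensional space $X=V_\Phi\times V_\Phi^\perp$, and the rent equals $\lambda^\top y_\Phi$. Define
\begin{align*}
X_k&=\{(\xi,\lambda)\in X:\lambda_k=0,\ \lambda^\top y_\Phi=0\},\quad k<N,\\
X_N&=\{(\xi,\lambda)\in X:\lambda_N=0\}.
\end{align*}
Since $1\le r\le T$ and $(N-1)r\ge T$,
\begin{align*}
\dim X_k&\ge(N-1)T-1\ge(N-1)(T-r),\quad k<N,\\
\dim X_N&\ge(N-1)T\ge(N-1)(T-r)+T .
\end{align*}
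We can therefore choose successively $T-r$ vectors from each of $X_1,\dots,X_{N-1}$, and then $T$ vectors from $X_N$, keeping them all linearly independent. Complete them to a basis of $X$ with $N-1$ further groups of $r$ vectors. Let $u_k$ denote the coordinates on the vectors taken from $X_k$, and $v_1,\dots,v_{N-1}\in\R^r$ the remaining coordinates. Then $\lambda_k$ does not depend on $u_k$, and for $k<N$ neither does $\lambda^\top y_\Phi$.

\emph{\textbf{Mechanism}}. User $k<N$ sends $(u_k,v_k)\in\R^T$, and user $N$ sends $(u_N,s)\in\R^{T+r}$. Each label names a face or the symbol $*$. The labels of users $1$ and $N$ also contain one bit each.

If all users other than $k$ name the same face, use its basis as follows. For $k<N$, let $p_k$ and $R_k$ be the values of $\lambda_k$ and $\lambda^\top y_\Phi$ with $v_k$ replaced by $s-\sum_{j<N,\,j\ne k}v_j$. For $k=N$, let $p_N$ be the value of $\lambda_N$, and $R_N=0$. In all other cases put $p_k=0$ and $R_k=0$. Both quantities depend on $m_{-k}$ only.

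If all users name the same face $\Phi$, let $(\hat q-y_\Phi,\lambda)$ be the vector with coordinates $(u,v)$, and set
\[
q=P(\hat q+a\lambda),\qquad \rho=|q-\hat q|+\Big|s-\sum\nolimits_{j<N}v_j\Big| .
\]
Otherwise set $\rho=1$ and $q=P(z)$, where $z_k$ consists of the first $T$ real coordinates sent by user $k$.

Each user pays $\tau_k=p_kq_k-\theta_kR_k$. In addition, the fine $\rho+\max\{0,-\sum_k\tau_k\}$ is paid by user $1$ if the two bits agree, and by user $N$ if they differ. For fixed labels these functions are locally Lipschitz, and (i) holds.

\emph{\textbf{Equilibria}}. If $\rho=0$, then $\lambda\in\Nc(q)$ by \eqref{proj}, $p_k=\lambda_k$ for all $k$, and $R_k=\lambda^\top q$ for $k<N$. The fine is then zero and \eqref{eqpay} holds. Every pair $q\in\Q$, $\lambda\in\Nc(q)$ arises from such a profile. A profile with $\rho>0$ is not an NE, since the fined user can escape the fine by flipping its bit, which changes nothing else.

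By naming $*$, user $k$ can obtain any $x\in\Q_k$. To see this, let $y$ minimize $\sum_{j\ne k}|y_j-z_j|^2$ over $\{y\in\Q:y_k=x\}$. The sum rule gives a $z_k$ with $z-y\in\Nc(y)$, so $P(z)=y$. The user can also avoid the fine, and then pays $p_kx-\theta_kR_k$. No message obtains $x$ for less.

The NE are therefore exactly the profiles with $\rho=0$ and finite costs that satisfy \eqref{char}. Each $\Q_k$ is a polyhedron, so the last three steps of Appendix A apply and give (ii)--(iv). In particular, the mechanism posts prices. If \eqref{central} is feasible, compactness and the sum rule give a price equilibrium, and hence an NE.

\emph{\textbf{Lower bound}}. Let a mechanism of dimension $n$ post prices, and assume A2. For balanced $y$ with $|y|_\infty<\eta$ and $\mu\in\R^T$, the vector form of \eqref{test} has the price equilibrium $(y,(\mu,\dots,\mu))$. So some profile has $q=y$ and $p_1=\dots=p_N=\mu$.

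The pairs $(y,\mu)$ form an open subset of $\R^{NT}$. Cover the message space by countably many compact pieces as in Appendix C. The image of $\{p_1=\dots=p_N\}$ in each piece under $(q_1,\dots,q_{N-1},p_1)$ is compact. By Baire's theorem, one of these images contains a cube. Fix the corresponding piece $\prod_kC_k$.

Draw $(y,\mu)$ uniformly from a regular grid of $G^{NT}$ points in the cube, and assign to each grid point one corresponding profile $m$ in the piece. For a small constant $\delta>0$, partition $C_k$ into $O(G^{n_k})$ cells of diameter at most $\delta/G$. Let $Y_k$ be the cell containing $m_k$.

The functions $q$ and $p_k$ are Lipschitz on the piece. So $\delta$ can be chosen, independently of $G$, such that $Y=(Y_1,\dots,Y_N)$ determines $(y,\mu)$ and each $Y_{-k}$ determines $\mu$. Measure Shannon entropy $H$ in base $G$. As $G\to\infty$,
\[
H(Y)=NT,\quad H(\mu)=T,\quad H(Y_{-k})\le n-n_k+o(1).
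\]
Conditioning reduces entropy, so the chain rule gives
\begin{align*}
(N-1)T=H(Y\mid\mu)&\ge\sum\nolimits_kH(Y_k\mid Y_{-k},\mu)\\
&=\sum\nolimits_k\big(H(Y)-H(Y_{-k})\big)\\
&\ge N^2T-(N-1)n-o(1).
\end{align*}
Hence $n\ge NT+T/(N-1)$. Since $n$ is an integer, $n\ge NT+r$. \hfill$\square$

\end{document}
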